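# A short proof of uniqueness for competitive routing with polynomial cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N\ge2$ users who split fixed demands over a network of arbitrary topology, with link costs $a_l\lambda^{p_l}+b_l$, $a_l>0$. Altman, Başar, Jiménez and Shimkin proved that the Nash equilibrium is unique when $0<p_l<(3N-1)/(N-1)$ on every link. Their proof and a recent one by Harks both estimate the Jacobian of the marginal costs. We give a shorter proof, which compares two equilibria directly through one algebraic identity and two uses of the Cauchy–Schwarz inequality. It needs no matrices and no second derivatives, and it treats concave costs, convex costs and unused links alike. It covers the range $0<p_l\le(3N+1)/(N-1)$, whose upper end is known to be sharp.

**Keywords.** Competitive routing; atomic splittable flows; Nash equilibrium; uniqueness.

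# 1 Introduction

This paper concerns a network shared by finitely many selfish users. Each user controls a non-negligible amount of traffic, which it may split among several routes, and the cost of a link grows with the total traffic on it. The users may be service providers in a communication network, or operators of vehicle fleets on a road network.

Such a system is modeled as a noncooperative game, and its predicted operating point is a Nash equilibrium. The prediction is most useful when there is only one equilibrium. This is not true in general [6, 3], so one has to restrict the topology [6, 7, 3], the users or the costs.

The basic result for a general topology is Theorem 1 of Altman, Başar, Jiménez and Shimkin [2]. It gives uniqueness for the Bureau of Public Roads (BPR) costs $a_l\lambda^{p_l}+b_l$, $a_l>0$, when $0<p_l<(3N-1)/(N-1)$. The proof verifies Rosen's condition [8] by finding all the eigenvalues of the symmetrized Jacobian of the marginal costs. Its final inequality in fact holds for $0<p_l<(3N+1)/(N-1)$.

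The closest later work, and the simplest earlier proof known to us, is that of Harks [5]. He replaces the eigenvalues by upper and lower bounds on the quadratic form of the Jacobian, and characterizes the classes of $C^2$ costs, closed under positive affine transformations, that guarantee uniqueness. For BPR costs his results include the exponent $(3N+1)/(N-1)$ and show that it cannot be raised [5, Theorem 4]. The same threshold appears in Ghosh's study of best-response dynamics [4].

Our contribution is a simpler proof; the range of exponents is not new. We keep the standard first step, due to Rosen [8] and applied to routing in [6, 2, 5], of adding the optimality conditions of two equilibria. We then evaluate the resulting expression as it stands, without differentiating it. Completing one square reduces it to an inequality between two real numbers, the total loads of a link at the two equilibria. That inequality is classical: it is the elementary estimate behind the Stroock–Varopoulos inequality for Markov semigroups [9, 10]. Its one-line proof is included.

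Section 2 sets up the game. Section 3 contains the theorem and its proof, and Section 4 compares the proof with those of [2] and [5]. The standard existence argument is given in the Appendix.

# 2 The model

The network is a finite directed graph with link set $L$. User $i\in\{1,\dots,N\}$, where $N\ge2$, has to send an amount $\Lambda_i>0$ from its source to its destination, which is another node reachable from the source. A policy of user $i$ is a nonnegative flow $\lambda^i=(\lambda^i_l)_{l\in L}$ of value $\Lambda_i$ between these two nodes. The policies of each user form a convex set.

The load of link $l$ is $\lambda_l=\sum_i\lambda^i_l$, and its cost per unit of traffic is

$$f_l(\lambda_l)=a_l\lambda_l^{p_l}+b_l,\qquad a_l>0,\quad p_l>0,\quad b_l\in\mathbb R .$$

The assumption $a_l>0$ is also used in [2]. Without it, two parallel links of equal constant cost would give many equilibria. User $i$ pays

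$$J^i(\lambda)=\sum_{l\in L}\lambda^i_l\,f_l(\lambda_l).$$

A profile $\lambda=(\lambda^1,\dots,\lambda^N)$ is a Nash equilibrium if no user can lower its cost by changing only its own policy.

We describe the traffic on a link by its load and by the users' *shares* of that load. That is, we write $\lambda^i_l=\lambda_l\alpha^i_l$, where $\alpha_l=(\alpha^1_l,\dots,\alpha^N_l)$ is a probability vector, chosen arbitrarily if $\lambda_l=0$. The marginal cost of user $i$ on link $l$ is then

$$K^i_l(\lambda):=\frac{\partial J^i}{\partial\lambda^i_l}(\lambda)=a_l\lambda_l^{p_l}\,(1+p_l\alpha^i_l)+b_l. \tag{1}$$

This formula also holds on an unused link, for every $p_l>0$, since the right derivative of $u\mapsto a_lu^{p_l+1}+b_lu$ at $0$ is $b_l$.

At an equilibrium $\lambda$, user $i$ cannot gain by a small step from $\lambda^i$ toward another policy $\mu^i$. Hence

$$\sum_{l\in L}K^i_l(\lambda)\,(\lambda^i_l-\mu^i_l)\le0\qquad\text{for every policy }\mu^i. \tag{2}$$

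# 3 Uniqueness of the Nash equilibrium

Define

$$\bar p:=\frac{3N+1}{N-1},\qquad\text{so that}\qquad\frac{4}{\bar p+1}=1-\frac1N .$$

Since $\bar p>(3N-1)/(N-1)$, the following statement contains Theorem 1 of [2].

**Theorem 1** *Suppose that $a_l>0$ and $0<p_l\le\bar p$ on every link. Then, for any topology, there is exactly one Nash equilibrium.*

**Proof:** Existence is recalled in the Appendix. Let $\lambda$ and $\mu$ be two equilibria. Add (2) to the same inequality with $\lambda$ and $\mu$ interchanged, and sum over the users. This gives

$$\sum_{l\in L}a_lD_l\le0,\qquad D_l:=\frac1{a_l}\sum_{i=1}^N(\lambda^i_l-\mu^i_l)\bigl(K^i_l(\lambda)-K^i_l(\mu)\bigr). \tag{3}$$

We have $D_l=0$ on links where the two profiles agree. It therefore suffices to show that $D_l>0$ on every link where they differ.

Fix such a link and drop the index $l$. Let $s,t\ge0$ be its two loads and $\alpha,\beta$ its two share vectors, so that $s\alpha\ne t\beta$. Put

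$$q=\frac{p+1}2,\qquad E=(s-t)(s^p-t^p),\qquad H=(s^q-t^q)^2,$$

and note that $H-E=st^p+s^pt-2s^qt^q=\bigl(\sqrt{st^p}-\sqrt{s^pt}\,\bigr)^2\ge0$. By (1),

$$\begin{aligned}
D&=E+p\,\langle s\alpha-t\beta,\ s^p\alpha-t^p\beta\rangle\\
&=E+p\,\|s^q\alpha-t^q\beta\|^2-p\,(H-E)\,\langle\alpha,\beta\rangle .
\end{aligned}\tag{4}$$

The second equality follows by comparing the coefficients of $\|\alpha\|^2$, $\|\beta\|^2$ and $\langle\alpha,\beta\rangle$. If $s=t$, then $s>0$ and $\alpha\ne\beta$, so $D=ps^{p+1}\|\alpha-\beta\|^2>0$. Assume from now on that $s\ne t$, so that $H>0$.

We bound the three terms of (4). The $N$ coordinates of $s^q\alpha-t^q\beta$ sum to $s^q-t^q$, so the Cauchy–Schwarz inequality gives $\|s^q\alpha-t^q\beta\|^2\ge H/N$. Since $\alpha$ and $\beta$ are probability vectors, $\langle\alpha,\beta\rangle\le1$. Finally, by the Cauchy–Schwarz inequality again,

$$H=q^2\Bigl(\int_t^s r^{(p-1)/2}\,dr\Bigr)^2\le q^2(s-t)\int_t^s r^{p-1}\,dr=\frac{(p+1)^2}{4p}\,E. \tag{5}$$

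Substituting these bounds in (4), we obtain

$$D\ \ge\ (p+1)E-p\Bigl(1-\frac1N\Bigr)H\ \ge\ pH\Bigl(\frac4{p+1}-\frac4{\bar p+1}\Bigr). \tag{6}$$

The right-hand side is positive for $p<\bar p$. For $p=\bar p$ it is zero, but then $r^{(p-1)/2}$ is not constant, so (5) and the second inequality of (6) are strict. Thus $D>0$, and (3) forces $\lambda=\mu$. $\diamond$

In particular, exponents $0<p_l\le3$ give uniqueness for any number of users, and the exponent $4$ customary in road traffic gives it for $N\le5$. With a single user, the same computation works for every $p_l>0$.

The proof also gives the following extension, which for $C^2$ costs and compact policy sets is contained in [5].

**Corollary 1** *Let each link cost be a finite nonempty sum $f_l(\lambda_l)=b_l+\sum_k a_{lk}\lambda_l^{p_{lk}}$, with $a_{lk}>0$ and $0<p_{lk}\le\bar p$. Let each user choose its policy from an arbitrary convex subset of $\mathbb R_+^L$. Then there is at most one Nash equilibrium.*

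**Proof:** Condition (2) uses only the convexity of the policy sets. Marginal costs are linear in $f_l$, so the contribution of link $l$ to (3) becomes $\sum_k a_{lk}D_{lk}$, where $D_{lk}$ is the expression (4) with $p=p_{lk}$. Each $D_{lk}$ is positive if the two profiles differ on link $l$, and zero otherwise. $\diamond$

# 4 Relation to the earlier proofs

The proofs in [2] and [5], like ours, come down to showing that $D_l>0$. Both do so through the Jacobian of $(K^1_l,\dots,K^N_l)$, which has to be controlled along the whole segment joining the two profiles.

In [2] this is done by a spectral computation. One exhibits $N-2$ null vectors of an auxiliary matrix of rank at most two, derives a quadratic equation for its other two eigenvalues, and bounds the smaller root. Rosen's Theorem 6 [8], adapted to allow for zero loads, then turns positive definiteness into (strict) monotonicity. Our bound $\langle\alpha,\beta\rangle\le1$ is the counterpart of the estimate $\sum_j(\lambda^j_l)^2\le\lambda_l^2$ used there.

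In [5, Lemmas 2 and 3] the quadratic form of the Jacobian is estimated by two different inequalities, according to the sign of $f_l''$. The one for convex costs is proved by normalizing a direction vector, selecting its least coordinate, distinguishing the sign of that coordinate, and minimizing a norm under constraints. The estimate is then integrated along the segment, and an analysis of the equality case gives strictness at the threshold. That method applies to general $C^2$ costs, which we do not attempt to cover. As stated, it assumes two continuous derivatives at zero load, so exponents in $(0,1)\cup(1,2)$ require a small adjustment.

Here the identity (4) takes the place of the Jacobian, of its analysis, and of the passage from a local to a global inequality. Only the two profiles themselves enter. The same computation serves for all exponents in the range, and unused links need no separate treatment.

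The computation also shows where the threshold comes from. In (6), the term $(p+1)E$ is the value that $D$ would have if one user controlled the whole load, and by (5) it is at least $4pH/(p+1)$. Dividing the load among $N$ users lowers $D$ by at most $pH(1-1/N)$. The two bounds balance exactly at $p=\bar p$.

# 5 Conclusion

We have given a direct proof that competitive routing with link costs $a_l\lambda^{p_l}+b_l$, where $a_l>0$ and $0<p_l\le(3N+1)/(N-1)$, has a unique Nash equilibrium in every topology. Once the traffic on a link is written as a load times a share vector, the uniqueness theorem of [2] follows from one completed square and two applications of the Cauchy–Schwarz inequality.

# 6 Appendix

Existence of an equilibrium is quoted in [2] from [6]. For completeness we derive it from the following standard result [8, Theorem 1]. *A game with finitely many players has a Nash equilibrium if each strategy set is a nonempty compact convex subset of a Euclidean space, and each player's cost is continuous in the profile and convex in that player's own strategy.*

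The costs $J^i$ are continuous. They are convex in $\lambda^i$ because, for $c\ge0$, the function $u\mapsto u(u+c)^p$ has second derivative $p(u+c)^{p-2}\bigl((p+1)u+2c\bigr)>0$ for $u>0$. Only compactness may fail, when the graph has cycles.

Choose $M>0$ such that $f_l(M)\ge0$ for all $l$, and add the constraints $\lambda^i_l\le\Lambda_i+|L|M$. The restricted policy sets are nonempty, compact and convex, so the restricted game has an equilibrium.

Now take any unrestricted deviation of user $i$. By flow decomposition [1, Theorem 3.5], it is a sum of flows on simple paths, of total value $\Lambda_i$, and of flows on at most $|L|$ simple cycles. Lower to $M$ every cycle flow that exceeds $M$. The resulting policy satisfies the added constraints. It costs no more than the original deviation, since user $i$ keeps at least $M$ on every affected link and $u\mapsto uf_l(u+c)$ is nondecreasing on $[M,\infty)$. Hence no unrestricted deviation is profitable, and the equilibrium of the restricted game is an equilibrium of the original one. $\diamond$
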